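# Learning Latent Linear Gaussian Polytree Models with Unknown Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what soft interventions reveal about a linear Gaussian polytree, or a forest of polytrees, with hidden variables. The targets are unknown and may themselves be hidden. We give a graphical criterion that is necessary and sufficient for two such models to be generically indistinguishable. It shows that interventions expose hidden variables with a single child, which neither observational data nor interventional Markov properties detect. We then give a polynomial-time algorithm that recovers the whole graph, with its hidden nodes and all edge directions, from experiments that target nodes independently with probability $q$. For $p$ observed variables, the number of experiments needed is $\Theta(\log p)$ if $q<1/2$, polylogarithmic if $q=1/2$, and polynomial if $q>1/2$. No bound on degrees or on the depth of the hidden structure is assumed.

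## 1 Introduction

Tramontano, Waldmann, Drton and Duarte [1] showed that a fully observed linear Gaussian polytree can be learned by local computations from experiments with known targets. They left three problems open: unknown targets, forests and hidden variables. In particular, they asked how far interventions improve identifiability when hidden nodes violate the degree conditions of Sepehr and Materassi [2]. They suggested $\Psi$-Markov equivalence [3] as a possible tool.

We treat the three problems together, and find that interventions reveal more than $\Psi$-Markov equivalence records. Suppose that $a$ and $b$ act on $v$ through a hidden node, so that $a\to h\leftarrow b$ and $h\to v$. In a single distribution, $h$ can be absorbed into $v$. An intervention on $v$, however, multiplies the effects of $a$ and $b$ by the same factor. More generally, we show that each experiment encodes a partition of nodes in the observed covariances. This leads to two results.

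1. **Equivalence (Theorem 4.3).** For arbitrary families of targets, two models are equivalent if and only if they have the same *pattern*. The pattern consists of a skeleton, its colliders, one partition per experiment, and certain directed edges.
2. **Recovery (Theorems 4.7 and 4.8).** If no hidden node merely subdivides a directed edge, the entire graph can be recovered in polynomial time from random experiments. Logarithmically many experiments suffice if and only if the intervention rate is below $1/2$.

We work with generic soft interventions in the model of [1]. Hidden sources with just two children represent correlated errors and are not targeted. Our bounds count experiments, not samples per experiment.

## 2 Related work

Polytree learning by maximum weight spanning trees goes back to Rebane and Pearl [4]. The recovery of hidden nodes from triples of correlations is classical for trees [5, 6]. Sepehr and Materassi [2] treat latent polytrees with observational data, under conditions that require every hidden node to have at least two children. Our Lemma 4.1 is a Gaussian version of these results.

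For fully observed models, interventional equivalence is characterized in [7, 8], and for Gaussian models with unknown noise interventions in [9]. With hidden variables, Jaber et al. [3] and Hou, Park and Li [10] characterize the conditional independences and invariant conditional distributions among the observed variables. These describe an ancestral graph, but do not determine the hidden nodes (see Example 4.1).

Adams, Hansen and Zhang [11] identify hidden structure in linear models with non-Gaussian or heterogeneous errors. Dai et al. [12] characterize equivalence for linear non-Gaussian models with hidden variables. In both works the edge coefficients are fixed, so a hidden node with one child can be absorbed into that child. Linear causal disentanglement [13] allows interventions on hidden variables, but needs those variables to be linear functions of the observations. We know of no earlier characterization of equivalence for latent Gaussian polytrees under interventions.

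Our partitions are convex characters in the sense of phylogenetics [14, 15]. Mossel and Steel [16] proved a phase transition at $1/2$ for reconstructing a binary tree from partitions obtained by cutting edges independently. Our percolation estimate and lower bound follow their ideas. The reconstruction needs a different test, because an intervention cuts all edges into its target at once and the degrees are unbounded.

## 3 Preliminaries

### 3.1 Notation for Graphs

A *polyforest* is a directed graph whose skeleton is a forest. A *latent polyforest* is a polyforest $G=(V,E)$ with a set $O\subseteq V$ of $p$ observed nodes, such that every hidden node has at least one child and at least two neighbors. This excludes hidden sinks, which do not affect the observations, and hidden sources with one child, which are part of that child's error. Hidden nodes are unlabeled and come in three kinds:

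- a *mediator* has exactly one child;
- a *confounder* has no parent and exactly two children;
- a *hub* has at least two children and at least three neighbors.

We call $G$ *proper* if every mediator has at least two parents.

The *anchors* are the observed nodes and the hubs. The *funnel* $F(v)$ of an anchor $v$ consists of $v$ and the mediators from which $v$ is the first anchor reached by following the arrows. Contract each funnel to its anchor and replace each confounder by a bidirected edge. The result is a mixed forest $K$, the *anchor graph*.

Let $\mathrm{in}(v)$ be the set of edges of $K$ with an arrowhead at $v$. The other edges at $v$ have a *tail* at $v$. A *collider* is a pair of edges in the same set $\mathrm{in}(v)$. An anchor is a *junction* if $|\mathrm{in}(v)|\ge2$, and *simple* otherwise. The funnel of a simple anchor is a directed path ending at $v$, and it equals $\{v\}$ if $G$ is proper.

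### 3.2 Linear Structural Causal Models

We consider the equations
$$X_v=\sum_{w\in\mathrm{pa}(v)}\lambda_{wv}X_w+\varepsilon_v,\qquad v\in V,$$
with independent errors $\varepsilon_v\sim\mathcal N(0,\omega_v)$, $\omega_v>0$. All edge coefficients are nonzero. Write $\sigma_v$ for the variance of $X_v$ and $\rho_{uv}$ for correlations. For an edge $f$ of $K$, let $\rho_f$ be the correlation of its endpoints and put $t_f=\rho_f^2\in(0,1)$. By the trek rule, two anchors satisfy
$$\rho_{uv}=\prod_{f\text{ on the path from }u\text{ to }v}\rho_f\tag{1}$$
if they are joined in $K$ by a path without colliders. Otherwise $\rho_{uv}=0$.

Let $a_{wv}$ be the product of the coefficients on the directed path from $w$ to $v$. For an edge $f=u\to v$ of $K$, put $\beta_f=a_{uv}$. For $f=u\leftrightarrow v$ with confounder $h$, put $c_f=\omega_ha_{hu}a_{hv}$. Eliminating mediators gives $X_v=\sum_{f=u\to v}\beta_fX_u+\eta_v$ with independent summands. The variance of $\eta_v$ is $\tau_v=\sum_w\omega_wa_{wv}^2$, where $w$ ranges over $F(v)$ and the confounders with a child in $F(v)$. Hence
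$$t_{u\to v}=\frac{\beta_f^2\sigma_u}{\sigma_v},\qquad t_{u\leftrightarrow v}=\frac{c_f^2}{\sigma_u\sigma_v},\qquad \frac{\tau_v}{\sigma_v}=d_v:=1-\sum_{f=u\to v}t_f.\tag{2}$$

### 3.3 Interventions

A *design* $\mathcal I=(I_1,\dots,I_m)$ is a list of subsets of $V$ that contain no confounder. We put $I_0=\emptyset$. In experiment $j$, each target $v\in I_j$ receives new coefficients $\lambda^j_{wv}$ and a new error variance $\omega^j_v$. The other nodes keep their values from experiment $0$. We observe only the covariance matrices $\Sigma^0,\dots,\Sigma^m$ of $X_O$.

A parameter is *generic* if its free entries are algebraically independent over $\mathbb Q$. Almost every parameter is generic, and genericity plays the role of faithfulness.

**Definition 3.1.** Two pairs $(G,\mathcal I)$ and $(G',\mathcal I')$ with the same $O$ and $m$ are *equivalent* if some tuple $(\Sigma^0,\dots,\Sigma^m)$ arises from a generic parameter of each.

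The proof of Theorem 4.3 shows that equivalent models share a piece of full dimension, so they satisfy the same polynomial equations. They may differ in inequality constraints.

## 4 Learning Causal Models on Latent Polytrees with Interventions

Running times count arithmetic operations and exact comparisons. The longer proofs are in the appendices.

### 4.1 Learning a Skeleton

**Lemma 4.1.** *The anchors, the skeleton and colliders of $K$, and all values $t_f^j$ can be computed from $\Sigma^0,\dots,\Sigma^m$ in polynomial time.*

*Proof.* Let $a,b,c$ be distinct, pairwise correlated observed nodes, and let $w$ be their median in $K$. By (1), $\rho_{aw}^2=\rho_{ab}\rho_{ac}/\rho_{bc}$, and similarly for $b$ and $c$. Discard the triple if one of these values is $1$, that is, if $w\in\{a,b,c\}$. Otherwise, at least two of the three paths from $w$ start with a tail.

For every anchor $x$ we then have
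$$\rho_{xw}^2=\operatorname{median}\{\rho_{xa}^2/\rho_{aw}^2,\ \rho_{xb}^2/\rho_{bw}^2,\ \rho_{xc}^2/\rho_{cw}^2\}.\tag{3}$$
This is clear if $x=w$ or if $x$ lies in another tree. Otherwise, $\rho_{xa}=\rho_{xw}\rho_{wa}$ holds whenever the paths from $w$ to $x$ and to $a$ start with different edges that are not both in $\mathrm{in}(w)$. This condition holds for at least two of $a,b,c$.

Every hub is the median of such a triple. Indeed, two of its tails extend to directed paths that end in observed nodes. A third edge leads to an anchor that is observed or has a further tail, from which we continue in the same way.

Apply (3) first with $x$ observed and then with $x$ another median, and identify nodes whose squared correlation is $1$. This gives all anchors and their squared correlations in every experiment. By (1), the maximum weight spanning forest on the correlated pairs is the skeleton of $K$. A path $u-v-w$ is a collider exactly when $\rho_{uw}=0$. ∎

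### 4.2 Invariance of Potentials

Form $K^\circ$ from $K$ by adding a leaf $v^\circ$ and an edge $v\to v^\circ$ for each $v\in O$. We call the vertices of $K^\circ$ *terminals*, and write $v^*$ for the anchor $v$ viewed as a terminal. One may think of $v^\circ$ as the measurement of $X_v$ and of $v^*$ as its residual $\eta_v$.

**Definition 4.1.** Form $G^+$ from $G$ by attaching each terminal $v^*$ and $v^\circ$ as a new leaf at $v$. For experiment $j$, delete all edges of $G$ that point into $I_j$, and delete the edge at $v^*$ whenever $F(v)\cap I_j\ne\emptyset$. The remaining components define a partition $\pi_j$ of the terminals. We write $x\sim_jy$ if $x$ and $y$ are in the same class.

Let $\xi$ be the vector indexed by the edges of $K^\circ$ with entries $\xi_f=\log t_f$ for $f$ in $K$ and $\xi_{v\to v^\circ}=\log\sigma_v$. Choose signs $s(x)=\pm1$ on the terminals that agree across directed edges and differ across bidirected edges. Define $\varphi$ on the terminals, up to a constant on each tree, by
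$$\varphi(y)-\varphi(x)=s(y)\,\xi_f\quad\text{if the edge } f=\{x,y\}\text{ has an arrowhead at }y.$$
The *potential* is
$$\psi(v^\circ)=\varphi(v^\circ),\qquad \psi(v^*)=\varphi(v^*)-s(v)\log d_v.$$
For terminals in the same tree, put $\psi_{xy}=\psi(x)-\psi(y)$. If $u\to v$ is an edge between observed nodes, then $\psi_{v^\circ u^\circ}=\pm\log\lambda_{uv}^2$. The next lemma therefore extends the invariance of regression coefficients used in [1].

**Lemma 4.2.** *Let $\mathcal N$ be the set of tuples $(\xi^0,\dots,\xi^m)$, with all $d_v>0$, such that*
$$\psi_{xy}(\xi^j)=\psi_{xy}(\xi^0)\quad\text{whenever }x\sim_jy.$$
*Then $\mathcal N$ is a manifold, and the map from the parameters to $(\xi^0,\dots,\xi^m)$ is a submersion into $\mathcal N$.*

*Proof.* The increments of $\psi$ along the edges of $K^\circ$ are smooth coordinates for $\xi$. Indeed, the increment along an edge $f=u\to v$ of $K$ gives $t_fd_u/d_v$. In topological order we obtain $t_f/d_v$ and then $1/d_v=1+\sum_{f=u\to v}t_f/d_v$. The other increments give the remaining entries of $\xi$. In these coordinates $\mathcal N$ is defined by linear equations.

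For anchors, put $\chi(v)=\varphi(v^*)+s(v)\log\sigma_v$. By (2), the increment $\chi(v)-\chi(u)$ is $s(v)\log\beta_f^2$ along $u\to v$, and $s(v)\log c_f^2$ along $u\leftrightarrow v$. Moreover,
$$\psi(v^\circ)=\chi(v),\qquad\psi(v^*)=\chi(v)-s(v)\log\tau_v.\tag{4}$$
Each $\beta_f$ or $c_f$ contains a coefficient that occurs in none of the others. For an anchor $v$, the variance $\omega_v$ occurs only in $\tau_v$. Thus the observational parameters map submersively to $\xi^0$.

Now extend $\chi$ to $G^+$. On terminals let it equal $\psi$, and give each mediator the sign of its anchor. Along an edge $w\to z$ of $G$, let the increment be $s(z)\log\lambda_{wz}^2$, or $s(z)\log(\omega_w\lambda_{wz}^2)$ if $w$ is a confounder. This is consistent with the increments between anchors.

The difference $\chi^j-\chi^0$ has increment zero on every edge retained in Definition 4.1. Hence the image lies in $\mathcal N$. On a deleted edge of $G$ the increment is $\pm\log(\lambda^j_{wz}/\lambda^0_{wz})^2$. On a deleted edge at $v^*$ it is $\pm\log(\tau^j_v/\tau^0_v)$. The former are controlled by the new coefficients. The latter are then controlled by the new variance of one target in each affected funnel. These increments therefore have a Jacobian of full row rank in the parameters of experiment $j$. Finally, every function on the terminals that is constant on classes arises, up to a constant on each tree, from some choice of increments on the deleted edges. ∎

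### 4.3 Identifiability

**Definition 4.2.** A directed edge $u\to v$ of $K$ is *protected* if, for some $j$, the class of $v^*$ in $\pi_j$ has at least two members and does not contain $u^*$. The *pattern* of $(G,\mathcal I)$ consists of the skeleton of $K$, its colliders, the partitions $\pi_1,\dots,\pi_m$, and the protected edges with their directions. Patterns are compared up to relabeling of hubs.

**Theorem 4.3.** *Two latent polyforests with designs are equivalent if and only if they have the same pattern.*

The proof is in Appendix A. For $m=0$, the theorem shows that no mediator can be detected. One experiment already changes this.

**Example 4.1.** Let $G$ consist of $a\to h\leftarrow b$ and $h\to v\leftarrow c$, with $h$ hidden. Let $G'$ have edges from $a,b,c$ directly to $v$. In both graphs take $I_1=\{v\}$. The two pairs have the same d-separations among the observed nodes and the intervention node, so they are $\Psi$-Markov equivalent. They are not equivalent in our sense, because $a^\circ\sim_1b^\circ$ holds only in $G$.

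For experiments with single targets, the theorem says exactly which mediators leave a trace.

**Proposition 4.4.** *Let $G$ be proper, let every experiment $j\ge1$ have one target, and let $h$ be a mediator with child $c$. Merge $h$ into $c$, and replace $h$ by $c$ in the design. The resulting pair is not equivalent to $(G,\mathcal I)$ if and only if $c$ is a target, or $h$ is a target and $c$ has another parent.*

*Proof.* The anchor graph is unchanged, so only the partitions matter. Let $h\in F(v)$. When the target lies in $F(v)$, each neighbor $u$ of $v$ in $K$ keeps its terminal $u^*$.

If $c$ is the target, terminals upstream of two different parents of $h$ share a class before the merge but not after it. If $h$ is the target, a terminal upstream of another parent of $c$ shares a class with an observed descendant of $v$ (possibly $v$ itself) before the merge but not after it. In every other case, the merge contracts a retained edge and leaves the set of deleted edges unchanged. ∎

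For arbitrary designs, passing from a pattern to a graph is hard.

**Proposition 4.5.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm converts every pattern into a pair $(G,\mathcal I)$ that has it.*

*Proof.* Given partitions of a set $L$ with $|L|\ge3$, it is NP-complete to decide whether there is a tree with leaf set $L$ in which the blocks of each partition span disjoint subtrees [14, 15]. Consider the candidate pattern on $O=L\cup\{v\}$ whose anchor graph is the star directed towards $v$. Each block $B$ gives a class $\{x^\circ,x^*:x\in B\}$, and $v^\circ,v^*$ are singletons.

Any realization contains a tree of the required kind. Conversely, given such a tree, attach $v$ to an inner node, subdivide the original edges, and direct all edges towards $v$. For each partition, target $v$ and the subdividing nodes of the edges outside the subtrees of the blocks. This realizes the pattern. Running the algorithm with a time limit and checking its output would therefore decide the problem. ∎

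### 4.4 Learning the Partitions

Call a terminal *local* if it is $v^\circ$ for an observed node $v$, or $v^*$ for a simple anchor $v$. The potential depends on edge directions that are not yet known. Nevertheless, Appendix A.3 proves the following.

**Lemma 4.6.** *For every design and every generic parameter, the restrictions of $\pi_1,\dots,\pi_m$ to the local terminals can be computed from $\Sigma^0,\dots,\Sigma^m$ in polynomial time.*

### 4.5 Complete Procedure

In a *random design of rate* $q\in(0,1)$, every node other than a confounder belongs to each $I_j$ with probability $q$, independently. A procedure knows $q$ but not the targets. It *recovers* $G$ under a given design if it outputs $G$ for every generic parameter. Put $r=1-q$ and
$$\alpha=\begin{cases}(1-2q)/(1-q),&q<1/2,\\ 1/(2+\log_2p),&q=1/2,\\ r^{\,1+\log_2p},&q>1/2.\end{cases}$$

**Theorem 4.7.** *There are an absolute constant $C$ and a procedure, running in time polynomial in $p$ and $m$, with the following property. If $G$ is proper and*
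$$m\ge Cq^{-2}\alpha^{-22}\log(2p/\delta),$$
*then the procedure recovers $G$ with probability at least $1-\delta$ over the design.*

The procedure applies Lemmas 4.1 and 4.6, orients $K$, and rebuilds each funnel. It is given in Appendix B.

Let $m^*(p,q)$ be the least $m$ for which some procedure, of any running time, recovers each proper latent polyforest on $p$ observed nodes with probability at least $3/4$.

**Theorem 4.8.** *Fix $q$ and let $p\to\infty$.*

1. *If $q<1/2$, then $m^*(p,q)=\Theta(\log p)$.*
2. *If $q=1/2$, then $m^*(p,q)$ is $\Omega(\log^2p)$ and $O(\log^{23}p)$.*
3. *If $q>1/2$, then $m^*(p,q)$ is $\Omega(p^\gamma)$ with $\gamma=-\log_2(2r)>0$, and is at most polynomial in $p$.*

**Remark 4.1.** The procedure compares finitely many functions of the covariance matrices that are Lipschitz near the true values. With at least $n$ samples per experiment, one can use sample covariances and treat differences below $n^{-1/3}$ as zero. For a fixed generic parameter and a design under which the procedure succeeds, the output is then $G$ with probability tending to one.

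## 5 Conclusion

The pattern describes what generic soft interventions identify in a latent Gaussian polyforest with unknown targets. For proper graphs, random experiments remove all ambiguity in the graph. Three questions remain.

*Sample size.* High-dimensional bounds on the number of samples would require a quantitative form of genericity. We have also not optimized the powers of $\alpha$ in Theorem 4.7.

*Special interventions.* Perfect interventions, and interventions that rescale all coefficients by a common factor, are not generic. They need their own equivalence theory.

*Targeted confounders.* An intervention on a confounder couples the changes of two residual variances. Our patterns do not cover this case.

## Appendix A: Proofs on Equivalence

### A.1 Gradients of the potential

Fix an experiment $j$ and drop it from the notation. Gradients are taken with respect to $\xi$, so they are vectors indexed by the edges of $K^\circ$. Let $\mathbf 1_f$ be the unit vector at $f$. For such a vector $n$ and an anchor $v$, put
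$$D_v(n)=\sum_{f\in\mathrm{in}(v)}n_f-\sum_{f\text{ with a tail at }v}n_f,$$
where $v\to v^\circ$ counts as an edge with a tail at $v$.

The vector $n^{xy}=\nabla(\varphi(x)-\varphi(y))$ has entries $\pm1$ on the path from $y$ to $x$ and vanishes elsewhere. The path contributes $s(v)$ to $D_v$ when it enters $v$, and $-s(v)$ when it leaves. Thus $D_v(n^{xy})=s(v)(1_{x=v^*}-1_{y=v^*})$, and
$$\nabla\psi_{xy}=n^{xy}-\sum_vD_v(n^{xy})\nabla\log d_v,\qquad \nabla\log d_v=-\sum_{f=u\to v}\frac{t_f}{d_v}\mathbf 1_f.$$
These expressions depend only on $t=(t_f)$, and they extend continuously to all small $t\ge0$. Let $W(t)$ be the span of the $\nabla\psi_{xy}$ with $x\sim y$. Then
$$W(t)=\Big\{n-\sum_vD_v(n)\nabla\log d_v:\ n\in W(0)\Big\}.\tag{5}$$
For small $t$ the linear map in (5) is close to the identity. Hence $W(t)$ has constant dimension and varies continuously. For a class $C$, let $W^C$ be the span of the $n^{xy}$ with $x,y\in C$.

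**Lemma A.1.**

*(a) The subtrees of $K^\circ$ spanned by different classes share no edge. Hence $W(0)=\bigoplus_CW^C$. Moreover, $D_v$ vanishes on $W^C$ unless $v^*\in C$.*

*(b) If the support of some $n\in W(0)$ is the path between distinct terminals $x$ and $y$, then $x\sim y$.*

*(c) Let $x\sim y$, and let $w$ be a simple anchor in the interior of their path with $w^*\not\sim x$. Then both edges of the path at $w$ have a tail at $w$.*

*Proof.* (a) An edge $f$ of $K^\circ$ comes from one edge of $G^+$, or from the two edges at a confounder. These lie on the path in $G^+$ between any two terminals separated by $f$. So all classes whose subtrees use $f$ lie in the same component. The last claim follows from the formula for $D_v(n^{xy})$.

(b) Write $n=\sum_Cn^C$ with $n^C\in W^C$. The supports of the $n^C$ are disjoint, and they divide the path into maximal segments. An end $z$ of a segment belonging to $C$ lies in $C$. Indeed, if $z$ is an anchor then $D_z(n^C)\neq0$, and otherwise $z$ is a leaf of the subtree spanned by $C$. Consecutive segments would give two classes with a common member, so there is only one segment.

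(c) Suppose the path uses the edge in $\mathrm{in}(w)$. Then the corresponding path in $G^+$ contains all of $F(w)$, together with an edge into each of its nodes. None of these edges is deleted, so $F(w)$ contains no target. Then $w^*\sim x$, a contradiction. ∎

Every small $t>0$ arises from a parameter with positive coefficients. To see this, give a fixed small coefficient to the edges out of mediators and to one edge at each confounder. The remaining edges correspond to those of $K$. Choose their coefficients to match $t$, and choose the error variances so that all $\sigma_v=1$. If the interventional values are set equal to the observational ones, the image in $\mathcal N$ is a *constant tuple* $(\xi,\dots,\xi)$.

**Lemma A.2.** *Let $Q=R(t)e^{\langle n,\xi\rangle}$, where $n$ is an integer vector and $R$ is a rational function over $\mathbb Q$ that is defined and positive at $0$. Suppose that $Q(\xi^j)=Q(\xi^0)$ at a generic parameter. Then $\nabla\log Q\in W(t)$ for all small $t\ge0$. In particular, $n\in W(0)$.*

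*Proof.* The difference $Q(\xi^j)-Q(\xi^0)$ is a rational function of the parameters over $\mathbb Q$, so it vanishes identically. By Lemma 4.2 it vanishes on a neighborhood in $\mathcal N$ of each constant tuple constructed above. Varying $\xi^j$ alone shows that $Q$ is locally constant on the joint level set of the $\psi_{xy}$ with $x\sim y$. This proves the claim for small $t>0$, and continuity gives the rest. At $t=0$ we have $\nabla\log Q=n$. ∎

### A.2 Proof of Theorem 4.3

Primes refer to the second pair.

**Necessity.** Suppose that generic parameters of the two pairs give the same covariance matrices. By Lemma 4.1, after relabeling hubs, $K$ and $K'$ have the same skeleton and colliders, and the vectors $\xi^j$ agree.

Fix $j$. If $x\sim'y$, then Lemma 4.2 for the second pair shows that $Q=e^{\psi'_{xy}}$ satisfies the hypothesis of Lemma A.2 for the first. Thus $W'(t)\subseteq W(t)$, and by symmetry
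$$W(t)=W'(t)\quad\text{for all small }t\ge0.\tag{6}$$
At $t=0$, Lemma A.1(b) gives $\pi_j=\pi'_j$.

Let $f=u\to v$ be protected in $K$ because of experiment $j$. Let $C$ be the class of $v^*$, so that $u^*\notin C$. Choose $x\in C\setminus\{v^*\}$ and put $n=n^{v^*x}$. Suppose that in $K'$ the edge $f$ is $v\to u$ or $u\leftrightarrow v$.

Take $t_f>0$ small and all other entries of $t$ zero, and put $\kappa=t_f/(1-t_f)$. By (5),
$$n+\kappa D_v(n)\mathbf 1_f\in W(t),\qquad D_v(n)=\pm1.$$
On the other hand, $n\in W'(0)$ is supported on the subtree of $C$, so $D'_u(n)=0$ by Lemma A.1(a). Formula (5) for $K'$ then gives $n\in W'(t)=W(t)$. Hence $\mathbf 1_f\in W(t)$. By (5) again, a nonzero multiple of $\mathbf 1_f$ lies in $W(0)$. Lemma A.1(b) gives $u^*\sim v^*$, a contradiction.

So $f$ is $u\to v$ in $K'$, and it is protected there because the partitions agree. By symmetry the patterns coincide.

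**Sufficiency.** Suppose that the patterns coincide, and fix $j$. We first prove (6) for small $t>0$.

*Step 1: $W(0)=W'(0)$.* The space $W(0)$ is spanned by the $n^{xy}$ with $x\sim y$ whose path has no interior terminal in the class of $x$. Such a vector is determined up to sign by its support and the equations $D_w=0$ at interior vertices. At a junction these equations are the same for $K$ and $K'$, since the colliders agree. At a simple anchor they are the same by Lemma A.1(c). Thus $n^{xy}=\pm n'^{xy}$.

*Step 2: a common form for the residuals.* Put $\bar d_v=1-\sum_f t_f$, where the sum runs over the edges that are directed edges into $v$ in both $K$ and $K'$. We claim that
$$\nabla\log(\bar d_v/d_v)\in W(t)\quad\text{whenever the class of }v^*\text{ is not a singleton}.\tag{7}$$
We use induction along a topological order of $K$. We have $\bar d_v/d_v=1+\sum_ft_f/d_v$, where $f$ ranges over the edges that are $u\to v$ in $K$ but not in $K'$. Such an edge is not protected, so $u^*\sim v^*$. Therefore $\nabla\log(t_fd_u/d_v)\in W(t)$.

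The edge $f$ has an arrowhead at $u$ in $K'$ and a tail at $u$ in $K$. Hence $u$ is simple, $\mathrm{in}'(u)=\{f\}$, and $\bar d_u=1$. The induction hypothesis for $u$ gives $\nabla\log d_u\in W(t)$. So $\nabla\log(t_f/d_v)\in W(t)$ for each such $f$, and (7) follows by the chain rule.

*Step 3: $W(t)=W'(t)$.* Let $\bar W(t)$ be the right side of (5) with $\bar d_v$ in place of $d_v$. If $v^*$ is a singleton, then $D_v$ vanishes on $W(0)$. So (7) gives $\bar W(t)\subseteq W(t)$, and the dimensions agree for small $t$.

The definition of $\bar W(t)$ is symmetric in the two pairs. If $\mathrm{in}(v)=\mathrm{in}'(v)$, then $D_v=D'_v$. Otherwise $v$ is simple and $\bar d_v=1$, so its term vanishes. Together with Step 1 this gives $W(t)=\bar W(t)=W'(t)$.

*Step 4: a common generic point.* Fix $\xi$ with $t>0$ small and all $\sigma_v=1$. For each $j$, the families $(\psi_{xy})_{x\sim_jy}$ and $(\psi'_{xy})_{x\sim_jy}$ have gradients with the same span, of constant dimension, at all points near $\xi$. Locally each family is therefore a function of the other. Hence $\mathcal N$ and $\mathcal N'$ agree near $(\xi,\dots,\xi)$.

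Both parameter maps are submersions, and both reach this point with positive coefficients. Nearby, the pairs of parameters with equal images form a manifold that projects submersively to both parameter spaces. Preimages of null sets under submersions are null, so this manifold contains a pair of generic parameters. All $\rho^j_f$ are positive there, and (1) shows that the observed covariance matrices agree. ∎

### A.3 Proof of Lemma 4.6

Let $x\neq y$ be local terminals in the same tree. Let $n$ be a vector with entries $\pm1$ on their path, and zero elsewhere, that satisfies $D_w(n)=0$ at each interior vertex. Here we compute $D_w$ as if all edges at simple anchors had tails, which needs only the skeleton and the colliders.

Consider the candidates $Q=R_xR_ye^{\langle n,\xi\rangle}$, where $R_{v^\circ}=1$, and $R_{v^*}$ is either $1$ or $(1-t_g)^{\pm1}$ for an edge $g$ of $K$ at $v$. There are polynomially many. Link $x$ and $y$ if some candidate satisfies $Q(\xi^j)=Q(\xi^0)$.

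Linked terminals satisfy $x\sim_jy$, by Lemmas A.2 and A.1(b). Conversely, let $x\sim_jy$, and split their path at the simple anchors $w$ with $w^*\sim_jx$. For each piece, with ends $x',y'$, Lemma A.1(c) gives $n=\pm n^{x'y'}$. So one of $e^{\pm\psi_{x'y'}}$ is a candidate, and $x',y'$ are linked by Lemma 4.2. The components of the link graph are therefore the required classes. ∎

## Appendix B: Recovery from Random Experiments

Throughout, $G$ is proper. "Connected" refers to the graph that remains after the deletions of Definition 4.1.

### B.1 A percolation bound

For adjacent nodes $w,z$ of $G$, the *branch* $B(w,z)$ is the component of $z$ after removal of the edge between them. Let $L(w,z)$ be the event that, in a given experiment, this branch contains a path from $z$ to an observed node on which no node is a target. If $L(w,z)$ occurs and the edge between $w$ and $z$ is retained, then $w$ is connected to an observed node of the branch.

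**Lemma B.1.** *We have $\mathbb P(L(w,z))\ge\alpha$, and $\alpha\le r$.*

*Proof.* The inequality $\alpha\le r$ is immediate. We prove the first bound by induction on the branch, with $p$ replaced by the number $k$ of its observed nodes. If $z$ is observed, the probability is $r$. If $z$ is a confounder, it equals the probability for the next branch.

Otherwise $z$ has two further branches, with $k_1+k_2\le k$ observed nodes and probabilities $b_1,b_2$. With $b=(b_1+b_2)/2$, our probability is at least
$$r\big(1-(1-b_1)(1-b_2)\big)\ge r(2b-b^2).$$
For $q<1/2$, use $r(2\alpha-\alpha^2)=\alpha$. For $q=1/2$, convexity and $k_1k_2\le k^2/4$ give $b\ge1/\ell$ with $\ell=1+\log_2k$, and $1/\ell-1/(2\ell^2)\ge1/(\ell+1)$. For $q>1/2$, the smaller branch alone gives at least $r\cdot r^{1+\log_2(k/2)}$. ∎

### B.2 Proof of Theorem 4.7

By Lemmas 4.1 and 4.6, we know the skeleton and colliders of $K$ and the partitions of the local terminals. The remaining steps use nothing else, so their success depends only on the design.

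**Step 1: orienting $K$.** The arrowheads at junctions are known. Let $f$ be an edge at a simple anchor $u$. Declare a tail at $u$ if, in some experiment, a class has members on both sides of $f$ and does not contain $u^*$. Otherwise declare an arrowhead.

If $f\in\mathrm{in}(u)$, Lemma A.1(c) shows that such a class never occurs. If $f$ has a tail at $u$, it occurs with probability at least $q\alpha^2$ per experiment. Indeed, it suffices that $u$ is a target and that $L$ holds along $f$ and, when $u$ is a hub, along a second tail.

**Step 2: a test inside a funnel.** Fix a junction $v$. Divide the observed nodes of its tree into *ports*: for each $f\in\mathrm{in}(v)$ the nodes beyond $f$, and one port $o$ for the rest.

Let $Z$ be the tree with inner nodes $F(v)$ and with the ports as leaves. The port of $f$ is attached where $f$ enters the funnel, and $o$ is attached to $v$. If $v$ has only one parent, remove $v$ from $Z$ and attach $o$ to that parent. All inner nodes of $Z$ now have degree at least three.

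A *configuration* consists of a connected set $Y$ of inner nodes and a partition of the ports into *groups*. Each group comprises the ports of one or more components of $Z-Y$ adjacent to the same node of $Y$, its *base*. We require that every node of $Y$ have degree at least three in the tree formed by $Y$ and the groups.

A group is *live* if its base, when not targeted, would be connected to an observed node of the group. These events depend on disjoint sets of nodes outside $Y$, and each has probability at least $\alpha$.

Two groups are *joined* if a class contains terminals $a^\circ,b^\circ$ with $a$ in one group and $b$ in the other. This event is observable. It occurs exactly when both groups are live and no node on the path between their bases, endpoints included, is a target. The reason is that each such node has an incoming edge on every path in $G$ between the two groups.

For groups $S,T$, let $J$ be the event that they are joined. Let $N_S$ be the event that $S$ is joined to a group other than $S$ and $T$, and define $N_T$ likewise. Put
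$$\Gamma(S,T)=\big|\mathbb P(N_S)\mathbb P(N_T)\mathbb P(J)-r\,\mathbb P(J\cap N_S)^2\big|+\mathbb P(N_S\cap N_T\cap J^c).$$

**Lemma B.2.** *If $S$ and $T$ have the same base, then $\Gamma(S,T)=0$. Otherwise $\Gamma(S,T)\ge q\alpha^{11}$.*

*Proof.* Let $b_S,b_T\ge\alpha$ be the probabilities of being live.

*Equal bases.* Let $z$ be the probability that the base, when not targeted, is connected to a third group. Then
$$\mathbb P(N_S)=b_Srz,\quad \mathbb P(N_T)=b_Trz,\quad \mathbb P(J)=b_Sb_Tr,\quad \mathbb P(J\cap N_S)=b_Sb_Trz.$$
Also $N_S\cap N_T\subseteq J$. So $\Gamma=0$.

*Adjacent bases.* Let $z_1,z_2\ge\alpha$ be the probabilities that the respective base, when not targeted, is connected to a third group without passing through the other base. Put $z=z_1+z_2-z_1z_2$. Then
$$\mathbb P(N_S)=b_Sr(qz_1+rz),\qquad \mathbb P(N_T)=b_Tr(qz_2+rz),$$
$$\mathbb P(J)=b_Sb_Tr^2,\qquad \mathbb P(J\cap N_S)=b_Sb_Tr^2z.$$
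The first term of $\Gamma$ equals
$$(b_Sb_Tr^2)^2\big[(qz_1+rz)(qz_2+rz)-rz^2\big]=(b_Sb_Tr^2)^2\,qz_1z_2(q+rz)\ge q\alpha^{11}.$$

*Bases at distance at least two.* Suppose that a fixed node between the bases is a target, neither base is a target, both groups are live, and each base is connected to a group in a third direction. Then $N_S\cap N_T\cap J^c$ occurs. This has probability at least $qr^2\alpha^4\ge q\alpha^6$. ∎

Estimate the five probabilities in $\Gamma$ by their frequencies over the $m$ experiments. If each error is at most $q\alpha^{11}/13$, the error in $\Gamma$ is at most $6q\alpha^{11}/13$. Comparison with $q\alpha^{11}/2$ then decides whether the bases agree.

**Step 3: recovering $Z$.** Start with one group per port. While there are at least four groups, find two with the same base and merge them, breaking ties by a fixed order of $O$. Such a pair exists at any leaf of $Y$. If the degree of the base drops to two, remove it from $Y$; its neighbor in $Y$ becomes the base of the merged group. We again have a configuration. The algorithm does not need to know $Y$.

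The merges and the last three groups define a binary tree $Z'$ on the ports. For each inner edge of $Z$, one of its sides is a merged group at the moment when the first of its endpoints leaves $Y$. Hence $Z$ arises from $Z'$ by contracting some inner edges.

An inner edge of $Z'$ separates four sets of ports, as $S_1,S_2\mid S_3,S_4$. These form a configuration in which $Y$ is the image in $Z$ of the two endpoints. The edge is contracted exactly when $S_1$ and $S_3$ have the same base. One further test per edge therefore gives $Z$.

**Step 4: locating $v$.** Let $w$ be the neighbor of $o$ in $Z$. It is either $v$ or the only parent of $v$. Declare $w\neq v$ if some experiment has two different classes of the following kinds:

- one meets two branches of $Z$ at $w$ other than $o$;
- the other contains $v^\circ$ or, if $v$ is a hub, has members beyond two different tails at $v$.

If $w=v$, both components would contain $v$, so this never happens. If $w\ne v$, it happens when $v$ is a target, $w$ is not, and $L$ holds in at most four specified branches. This has probability at least $qr\alpha^4$.

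Now direct each funnel towards its anchor. Attach the edges of $K$ at the nodes where they enter the funnels, and replace bidirected edges by confounders. The result is $G$.

**Probability of success.** The graph $K$ has $O(p)$ edges, since hubs have degree at least three. Steps 1 and 4 need $O(p)$ events to occur at least once, and each has probability at least $q\alpha^5$ per experiment. An error-free run of Step 3, over all funnels, makes $O(p^3)$ tests, and the list of these tests is determined by $G$. Hoeffding's inequality and a union bound show that the failure probability is at most $C'p^3\exp(-c'mq^2\alpha^{22})$ for absolute constants $C',c'>0$. This proves the theorem. ∎

### B.3 Proof of Theorem 4.8

The upper bounds follow from Theorem 4.7. For the lower bounds, fix $k\ge1$. Take four complete binary trees of height $k$, with observed leaves, hidden inner nodes, and edges directed towards the roots. Pair the four roots, give each pair a common hidden child, and give these two nodes a common observed child $v$. We allow two of the possible pairings.

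Take $M=\lfloor p/(2^{k+2}+1)\rfloor$ disjoint copies, and pad with isolated observed nodes. This gives $2^M$ different proper polyforests on a common node set. They have the same anchor graph and the same distribution of designs.

Let $\theta_k$ be the probability that the root of a tree of height $k$ is connected to one of its leaves. Then $\theta_0=1$ and $\theta_k=r(2\theta_{k-1}-\theta_{k-1}^2)$. Call a copy *silent* if none of its four roots is connected to one of its own leaves in any experiment. Copies are silent independently, each with probability $(1-\theta_k)^{4m}$.

Changing the pairing in a silent copy changes no partition. By Theorem 4.3 it gives an equivalent pair, and no procedure recovers both graphs. So for a design with a silent copy, a procedure recovers at most half of the $2^M$ graphs. Its average success probability is therefore at most
$$\tfrac12+\tfrac12\exp\big(-M(1-\theta_k)^{4m}\big).$$
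Success probability $3/4$ on every graph thus requires
$$m\ \ge\ \frac{\log(M/\log2)}{-4\log(1-\theta_k)}.$$

For any $q$, the choice $k=1$ gives $m=\Omega(\log p)$.

For $q=1/2$, the recursion gives $1/\theta_k\ge1/\theta_{k-1}+1/2$, so $\theta_k\le2/(k+2)$. The choice $k=\lfloor\frac12\log_2p\rfloor$ gives $m=\Omega(\log^2p)$.

For $q>1/2$, we have $\theta_k\le(2r)^k$. The largest $k$ with $M\ge1$ gives $m=\Omega(p^\gamma)$. ∎

## References

[1] D. Tramontano, L. Waldmann, M. Drton, E. Duarte. Learning linear Gaussian polytree models with interventions. arXiv:2311.04636, 2023.

[2] F. Sepehr, D. Materassi. An algorithm to learn polytree networks with hidden nodes. *NeurIPS*, 2019.

[3] A. Jaber, M. Kocaoglu, K. Shanmugam, E. Bareinboim. Causal discovery from soft interventions with unknown targets: Characterization and learning. *NeurIPS*, 2020.

[4] G. Rebane, J. Pearl. The recovery of causal poly-trees from statistical data. *UAI*, 1987.

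[5] J. Pearl, M. Tarsi. Structuring causal trees. *Journal of Complexity* 2, 1986.

[6] M. J. Choi, V. Y. F. Tan, A. Anandkumar, A. S. Willsky. Learning latent tree graphical models. *JMLR* 12, 2011.

[7] A. Hauser, P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR* 13, 2012.

[8] K. D. Yang, A. Katcoff, C. Uhler. Characterizing and learning equivalence classes of causal DAGs under interventions. *ICML*, 2018.

[9] J. L. Gamella, A. Taeb, C. Heinze-Deml, P. Bühlmann. Characterization and greedy learning of Gaussian structural causal models under unknown interventions. arXiv:2211.14897, 2022.

[10] X. Hou, K. Park, H. Li. Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856, 2026.

[11] J. Adams, N. R. Hansen, K. Zhang. Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*, 2021.

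[12] H. Dai, I. Albrecht, P. Spirtes, K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.

[13] C. Squires, A. Seigal, S. Bhate, C. Uhler. Linear causal disentanglement via interventions. *ICML*, 2023.

[14] H. L. Bodlaender, M. R. Fellows, T. J. Warnow. Two strikes against perfect phylogeny. *ICALP*, 1992.

[15] M. Steel. The complexity of reconstructing trees from qualitative characters and subtrees. *Journal of Classification* 9, 1992.

[16] E. Mossel, M. Steel. A phase transition for a random cluster model on phylogenetic trees. *Mathematical Biosciences* 187, 2004.
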